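# Integer Conic Programming with One Negative Eigenvalue Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that no algorithm can minimize a quadratic function with one concave direction over the integer points of a convex set given by linear and second-order cone constraints. This holds for the objective $z-w^2$, in a fixed (large) dimension, even if the optimal value is known to be 0 or 1. Pardalos and Vavasis showed in 1991 that one negative eigenvalue makes quadratic programming NP-hard, whereas Khachiyan and Porkolab showed in 2000 that with no negative eigenvalues our decision problem takes polynomial time in every fixed dimension. The proof rests on a theorem in Diophantine approximation: it is undecidable whether given rational polynomials in one real variable $t$ are all within $t^{-5}$ of integers for some $t$ above a given bound. We also show that, for mixed-integer problems with only convex quadratic constraints, two negative eigenvalues give undecidability.

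**Key words.** Global optimization, integer programming, second-order cone, undecidability, Diophantine approximation.

## 1. Introduction

The number of negative eigenvalues of a quadratic objective measures how far an optimization problem is from being convex. A convex quadratic function can be minimized over a polyhedron in polynomial time [8], but Pardalos and Vavasis [11] proved that the objective $z-w^2$ already makes this problem NP-hard. With integer variables and nonlinear constraints, more than the running time is at stake, since Jeroslow [4] showed that such problems may admit no algorithm at all. We ask how much nonconvexity this takes.

The problem we consider has the following form:

$$\begin{aligned}
\min\ & \tfrac12\mathbf x^TQ\mathbf x+\mathbf c^T\mathbf x\\
\text{s.t. }& A\mathbf x\le \mathbf d,\qquad \mathbf x\text{ integer},\\
& \ell_k(\mathbf x)^2\le g_k(\mathbf x)h_k(\mathbf x),\quad g_k(\mathbf x)\ge0,\quad h_k(\mathbf x)\ge 0\qquad(k=1,\dots,q),
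\end{aligned}\tag{1}$$

where all data are rational and $\ell_k,g_k,h_k$ are affine functions. Each nonlinear constraint describes a three-dimensional second-order cone, so the constraints other than integrality define a convex set. The decision problem asks whether some feasible point has objective value at most zero. When $Q$ has exactly one negative eigenvalue, we call this problem IP1NE.

Two neighboring problems are well behaved. If $Q$ is positive semidefinite, the question is whether a convex semialgebraic set contains a lattice point. Khachiyan and Porkolab [6] showed that this is decidable, in polynomial time when the dimension is fixed. If instead there are no cone constraints, the problem is in NP for every $Q$ [3]; see [2] for approximation algorithms with few negative eigenvalues and few integer variables.

The usual undecidability proofs [3, 4, 7] write out a Diophantine equation one operation at a time. In the form (1), one imposes constraints $y_i^2\le y_k$ and minimizes the sum of the differences $y_k-y_i^2$. This spends a negative eigenvalue on every quantity that is squared. A universal equation [5] bounds their number, but the bound is large.

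We prove that IP1NE is undecidable, even in a fixed dimension (Theorem 2). Thus one negative eigenvalue takes problem (1) from polynomial time to undecidability. We also prove undecidability for mixed-integer programs whose constraints are convex quadratic inequalities and whose objective has two negative eigenvalues (Theorem 3).

Both results come from a problem in one real variable. Write $\|x\|$ for the distance from $x$ to the nearest integer. The problem CURVE asks, given a finite set $\mathcal F\subset\mathbb Q[t]$ and an integer $T\ge1$, whether there is a real $t\ge T$ such that

$$\|f(t)\|\le t^{-5}\qquad\text{for all }f\in\mathcal F.\tag{2}$$

In other words, it asks whether a polynomial curve passes close to a lattice point. We show that CURVE is undecidable (Theorem 1). It becomes decidable if the exponent 5 is replaced by any positive rational number below 1 (Proposition 1).

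Our starting point is the device of [11]. There, binary variables are stored as the digits of one number in a fixed base $b$, and their products appear in the square of that number. Solutions of Diophantine equations have no computable bound, so the base must now be an unknown, and multiplication by it is no longer linear. We therefore store the base and the digits together in one real number $t$. The powers of $t$ then carry out all the multiplications.

Coding by digits in an unknown base is standard in work on Hilbert's tenth problem [5, 10]. Undecidability in one real variable goes back to Richardson [12]; see also Laczkovich [9]. Their constructions decode the variable by nested sine functions, whereas (2) involves no nesting.

## 2. Main Construction

In this section we construct the instances of CURVE. We begin with a system of conditions on integer unknowns $y_1,\dots,y_n$, where $n\ge2$:

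$$y_1\text{ is odd},\qquad y_i^2=y_k\ \text{ for }(i,k)\in S,\qquad \sum_{i=1}^n e_iy_i=0\ \text{ for }\mathbf e\in E.\tag{3}$$

Here $S$ is a set of index pairs and $E$ is a finite set of integer vectors.

By the theorem of Davis, Putnam, Robinson and Matiyasevich [10], there is an integer polynomial $P(a,x_1,\dots,x_\nu)$ such that no algorithm decides, given a natural number $a$, whether $P(a,\cdot)$ has an integer zero. To put this question in the form (3), introduce an unknown for each intermediate result in the evaluation of $P$. Express products by the identity $2uv=(u+v)^2-u^2-v^2$. Include $(1,1)$ in $S$, which forces $y_1=1$ and so supplies the constants. The input $a$ enters only through an equation $y_2-ay_1=0$. Thus solvability of (3) is undecidable with $n$, $S$ and the size of $E$ all fixed.

The unknown $y_i$ will be the digit in position $p_i$ after the radix point, where

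$$p_i=10\,(2^{n+1}+2^i),\qquad D=2p_n-p_1 .$$

These numbers satisfy

$$p_{i+1}-p_i\ge20,\qquad p_n+20\le D=2p_1-60,\qquad 2p_n=3p_1-60 .\tag{4}$$

Moreover, $2p_i-p_l-p_{l'}$ is a nonzero multiple of 20 unless $l=l'=i$.

Next, let $L=2\,(2p_n+1)!$ and $F_j(t)=t^{j+1}/(j+1)$. If $b$ is a positive multiple of $L$, $|\theta|\le1$ and $0\le j\le 2p_n$, then $F_j(b)$ is an even integer and

$$F_j(b+\theta)=F_j(b)+b^j\theta+\tfrac j2\,b^{j-1}\theta^2+O(b^{j-2}|\theta|^3).\tag{5}$$

The linear term lets us read the digits of $\theta$, and the quadratic term lets us read their squares.

Throughout, the constants in $O(\cdot)$ and the thresholds meant by "large" depend only on the system (3) and on the constants in the hypotheses. They arise from finitely many explicit Taylor estimates and are computable.

We now list the members of $\mathcal F$. Let $J$ be the set of integers $0\le j\le D$ that lie in none of the intervals $[p_i-5,\,p_i-1]$. The first group of polynomials fixes the format of $t$:

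$$t/L,\qquad\text{and}\qquad F_j\ \text{ for }j\in J.\tag{6}$$

The second group checks the parity condition and the linear equations:

$$\tfrac12(F_{p_1}-1),\qquad\text{and}\qquad \sum_{i=1}^n e_iF_{p_i-3}\ \text{ for }\mathbf e\in E.\tag{7}$$

Finally, for each $(i,k)\in S$ we set $j=2p_i-3$ and include the two polynomials

$$G_{ik}=2F_j-jF_{p_k-4},\qquad H_{ik}=2F_{j+1}-(j+1)F_{p_k-3}.\tag{8}$$

The first lemma evaluates (7) and (8) at a number in the intended format. The next two relate $\mathcal F$ to the system (3).

LEMMA 1. *Let $b$ be a large multiple of $L$, let $y_1,\dots,y_n$ be integers with $y_i=O(b)$, and let $t=b+\theta$, where*

$$\theta=\sum_{i=1}^n y_ib^{-p_i}+O(b^{-D-5}).\tag{9}$$

*Then the following congruences hold modulo 1, each with error $O(b^{-6})$, where $j=2p_i-3$ in the last two:*

$$\begin{aligned}
\tfrac12(F_{p_1}(t)-1)&\equiv\tfrac12(y_1-1),\\
\textstyle\sum_i e_iF_{p_i-3}(t)&\equiv b^{-3}\textstyle\sum_i e_iy_i,\\
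G_{ik}(t)&\equiv 2b^j\theta+j\,(y_i^2-y_k)\,b^{-4},\\
H_{ik}(t)&\equiv 2b^{j+1}\theta+(j+1)(y_i^2-y_k)\,b^{-3}.
\end{aligned}$$

*Proof.* We have $\theta=O(b^{1-p_1})$. By (4), the quadratic term in (5) is $O(b^{-59})$ for indices up to $D$, and the remainder in (5) is $O(b^{-59})$ for indices up to $2p_n$. The first congruence follows, since $b^{p_1}\theta=y_1+O(b^{-19})$ and $F_{p_1}(b)$ is even.

Let $h\in\{3,4\}$, and multiply (9) by $b^{p_k-h}$. The terms with index below $k$ become integers. The terms with index above $k$, and the error term, become $O(b^{-6})$. Hence

$$F_{p_k-h}(t)\equiv y_kb^{-h}+O(b^{-6}),\tag{10}$$

which gives the second congruence.

Next we square (9). The resulting error is $O(b^{1-p_1-D-5})=O(b^{-2p_n-4})$, so

$$b^{2p_i-h}\theta^2=\sum_{l,l'}y_ly_{l'}\,b^{2p_i-p_l-p_{l'}-h}+O(b^{-7}).$$

Every term other than $l=l'=i$ is either an integer or $O(b^{-21})$. Therefore

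$$b^{2p_i-h}\theta^2\equiv y_i^2b^{-h}+O(b^{-6}).\tag{11}$$

Substituting (5), (10) and (11) into (8) gives the last two congruences, with $h=4$ for $G_{ik}$ and $h=3$ for $H_{ik}$. □

LEMMA 2. *If (3) has a solution, then there are arbitrarily large $t$ with $\|f(t)\|=O(t^{-6})$ for all $f\in\mathcal F$. The constant may depend on the solution.*

*Proof.* Fix a solution. Let $b$ be a large multiple of $L$, and put $\theta=\sum_i y_ib^{-p_i}$ and $t=b+\theta$. Clearly $\|t/L\|=O(b^{-6})$.

For $j\in J$ we have $F_j(t)\equiv b^j\theta+O(b^{-6})$. The terms of $b^j\theta$ with $p_i\le j$ are integers. The other terms have $p_i\ge j+6$, and they are $O(b^{-6})$ because the $y_i$ are fixed. This disposes of (6).

For (7) and (8), apply Lemma 1. The numbers $b^j\theta$ and $b^{j+1}\theta$ appearing there are integers, since $j=2p_i-3\ge p_n$. □

LEMMA 3. *Given $C$, one can compute $T$ with the following property. If some $t\ge T$ satisfies $\|f(t)\|\le Ct^{-5}$ for all $f\in\mathcal F$, then (3) has a solution.*

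*Proof.* Let $t$ be large and satisfy these inequalities. The condition on $t/L$ gives $t=b+\theta$, where $b$ is a multiple of $L$ and $\theta=O(b^{-5})$.

We first recover the digits. We claim that for each $j\in J$,

$$\theta=\theta_j+O(b^{-j-5}),\qquad\text{where}\quad\theta_j=\sum_{i:\,p_i\le j}y_ib^{-p_i}\tag{12}$$

and the $y_i$ are integers of size $O(b)$. This is true for $j=0$. Assume it for $j$, and let $j'$ be the next element of $J$. Either $j'=j+1$ and $j'$ is not a digit position, or $j'=j+6=p_i$ for some $i$.

If $j<p_1$, then $\theta=O(b^{-j-5})$. Otherwise $\theta=O(b^{1-p_1})$. In both cases $b^{j'-1}\theta^2=O(b^{-5})$, where the second case uses $j'\le D=2p_1-60$. So (5) and the condition on $F_{j'}$ give $\|b^{j'}\theta\|=O(b^{-5})$. Since $b^{j'}\theta_j$ is an integer, the number

$$\rho=b^{j'}(\theta-\theta_j)=O(b^{j'-j-5})$$

is within $O(b^{-5})$ of an integer. If $j'=j+1$, then $\rho=O(b^{-4})$, so that integer is zero. If $j'=p_i$, then the integer is $O(b)$, and we call it $y_i$. In either case (12) holds for $j'$. This proves the claim.

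Taking $j=D$ in (12) gives (9), so Lemma 1 applies. Its first congruence shows that $y_1$ is odd. Its second shows that $b^{-3}\sum_i e_iy_i$ is within $O(b^{-5})$ of an integer. This quantity is $O(b^{-2})$, so the integer is zero. Hence $\sum_i e_iy_i=O(b^{-2})$, and being an integer, this sum vanishes.

It remains to check the squares. We have no control over the digits of $\theta$ far beyond position $D$, and these affect both $G_{ik}(t)$ and $H_{ik}(t)$. They cancel, however, in the combination

$$H_{ik}(t)-b\,G_{ik}(t)\equiv (y_i^2-y_k)\,b^{-3}+O(b^{-5}).$$

The left side is within $O(b^{-4})$ of an integer, because $b$ is an integer. The right side is $O(b^{-1})$, because $y_i,y_k=O(b)$. It follows that $(y_i^2-y_k)b^{-3}=O(b^{-4})$. Thus the integer $y_i^2-y_k$ is $O(b^{-1})$, and so it is zero. □

THEOREM 1. *CURVE is undecidable, even when the number of polynomials and their degrees are bounded by an absolute constant.*

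*Proof.* Take $T$ from Lemma 3 with $C=1$. By Lemmas 2 and 3, some $t\ge T$ satisfies (2) if and only if (3) is solvable. The size of $\mathcal F$ and the degrees of its members are bounded in terms of $n$, $S$ and the size of $E$, which are fixed. □

The same lemmas show that one cannot decide whether $t^{10}\sum_{f\in\mathcal F}\sin^2(\pi f(t))<1$ for some $t\ge T$. This is a version of Richardson's theorem without nested sines.

The tolerance in (2) has to decay fast enough, as a classical nested-interval argument shows.

PROPOSITION 1. *Let $\delta$ be rational with $0<\delta<1$. If $t^{-5}$ is replaced by $t^{-\delta}$ in (2), then CURVE is decidable.*

*Proof.* Write the vector of polynomials as $\mathbf c+\sum_{j=1}^d\mathbf a_jt^j/K$, where $K$ is a positive integer and the $\mathbf a_j$ are integer vectors. Let $V$ be the real span of the $\mathbf a_j$. Since $V$ is rational, we can test whether $\mathbf c+V$ contains a lattice point.

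If it does not, its distance from the lattice is positive and computable, and this bounds $t$. Only finitely many lattice points then need to be examined, each by solving polynomial inequalities in one real variable.

Otherwise $\mathbf c+\sum_j\gamma_j\mathbf a_j$ is a lattice point for some real numbers $\gamma_j$. Start from any large $t$. For $j=1,\dots,d$ in turn, increase $t$ by $O(t^{1-j})$ so that $t^j/K\equiv\gamma_j\pmod 1$. Each move changes the lower powers of $t$ by $O(1/t)$. At the end $\|f(t)\|=O(1/t)$ for all $f\in\mathcal F$, so the answer is yes. □

## 3. Transforming CURVE to IP1NE

We now transform the instances of Section 2 to IP1NE. Every variable must be an integer, so neither $t$ nor its powers can be variables. Instead we take $t=w^{1/N}$ for an integer variable $w$, and we work with the powers of $t$ up to bounded errors. The gap between the exponents in Lemmas 2 and 3 will absorb these errors.

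First, replace each $f\in\mathcal F$ other than $F_D$ by $f+F_D$. This changes $\max_f\|f(t)\|$ by a factor of at most 2, so Lemmas 2 and 3 remain valid. Now every $f\in\mathcal F$ has a positive leading coefficient and degree at least $D+1>6$. Let $N$ be three times the largest degree.

We introduce nonnegative integer variables $m_1,\dots,m_{2N}$ and write $w=m_N$. The first sequence of constraints is

$$\begin{aligned}
m_j^2&\le m_{2j}&&(1\le j\le N),\\
m_j^2&\le(m_{j-1}+1)(m_{j+1}+1)&&(N<j<2N),\\
w^2&\le(m_j+1)(m_{2N-j}+1)&&(1\le j<N).
\end{aligned}\tag{13}$$

These are cone constraints of the kind allowed in (1), and they imply $m_{2N}\ge w^2$. They adapt the familiar conic representation of rational powers [1]. They are arranged so that the rounding errors of the small variables are not passed on to the large ones.

LEMMA 4. *Let $w\ge1$ be an integer and $t=w^{1/N}$. The values $m_j=\lfloor t^j\rfloor$ satisfy (13), with $m_{2N}=w^2$. Conversely, every solution of (13) with $m_N=w$ and $m_{2N}=w^2$ satisfies $|m_j-t^j|\le N^2+1$ for $1\le j\le N$.*

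*Proof.* The first statement follows from $\lfloor t^j\rfloor\le t^j<\lfloor t^j\rfloor+1$ and the fact that $\lfloor t^j\rfloor^2$ is an integer.

For the converse, put $r_j=(m_j+1)/t^j$ for $N\le j\le2N$. Both $r_N$ and $r_{2N}$ are at most $1+1/w$. For $N<j<2N$, the second line of (13) gives

$$r_j\le t^{-j}+\sqrt{r_{j-1}r_{j+1}}\le\frac1w+\frac{r_{j-1}+r_{j+1}}2 .$$

Thus the sequence $r_j-(j-N)(2N-j)/w$ is convex, and its maximum is attained at an endpoint. With $\eta=N^2/w$ we obtain

$$m_j+1\le(1+\eta)\,t^j\qquad(N\le j\le2N).\tag{14}$$

Now let $1\le j<N$, and choose $k$ with $N\le2^kj<2N$. The first line of (13) and (14) give $m_j^{2^k}\le m_{2^kj}\le(1+\eta)t^{2^kj}$. Hence $m_j\le(1+\eta)t^j$. The third line of (13) and (14) give

$$m_j+1\ge\frac{w^2}{(1+\eta)\,t^{2N-j}}\ge(1-\eta)\,t^j .$$

Since $\eta t^j\le N^2$, the lemma follows. □

For a polynomial $g$ of degree at most $N$, let $[g]$ be the affine function obtained by replacing each power $t^j$, $j\ge1$, by the variable $m_j$. In the situation of Lemma 4 we have $[g]=g(t)+O(1)$.

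An error of $O(1)$ is too large to test (2) directly, so we compare powers of $f$ instead. We introduce one variable $\sigma\in\{0,1\}$ and an integer variable $x_f$ for each $f\in\mathcal F$. With $d=\deg f$, the constraints are

$$\begin{aligned}
x_f^2&\le[f^2+t^{d-5}]+M\sigma,\\
[f^2]^2&\le x_f\cdot[f^3+t^{2d-5}],\qquad x_f\ge0,\qquad[f^3+t^{2d-5}]\ge0 .
\end{aligned}\tag{15}$$

The constant $M$ is specified below. The only purpose of $\sigma$ is to make the program feasible.

LEMMA 5. *Suppose that (13) holds, $m_{2N}=w^2$, $\sigma=0$, and $t=w^{1/N}$ is large. Let $\alpha>0$ be the leading coefficient of $f$. Then (15) holds exactly when $x_f$ lies in a closed interval with endpoints*

$$f(t)-\frac{t^{-5}}{\alpha^2}+O(t^{-6})\qquad\text{and}\qquad f(t)+\frac{t^{-5}}{2\alpha}+O(t^{-6}).$$

*Proof.* For large $t$, all the bracketed quantities in (15) are positive. By Lemma 4, the upper endpoint is

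$$\sqrt{f(t)^2+t^{d-5}+O(1)}=f(t)+\frac{t^{d-5}}{2f(t)}+O(t^{-d}),$$

and the lower endpoint is

$$\frac{(f(t)^2+O(1))^2}{f(t)^3+t^{2d-5}+O(1)}=f(t)-\frac{t^{2d-5}}{f(t)^2}+O(t^{-d}).$$

Now use $f(t)=\alpha t^d(1+O(1/t))$ and $d\ge6$. □

By Lemma 5, we can compute $C$ and $T_0$ such that, under its hypotheses, $t\ge T_0$ and (15) imply $|x_f-f(t)|\le Ct^{-5}$. Choose an integer $T\ge T_0$ that also serves in Lemma 3 for this $C$, and such that $f(T)>0$ for all $f\in\mathcal F$. Let $M=\max_f\lceil f(T)\rceil^2$. The last two constraints, with a new integer variable $z$, are

$$w\ge T^N,\qquad z=m_{2N}+\sigma .\tag{16}$$

The objective is

$$\text{minimize }\ z-w^2 .\tag{17}$$

THEOREM 2. *IP1NE is undecidable, even when the numbers of variables and constraints are bounded by an absolute constant, the objective is $z-w^2$, and the optimal value is known to be 0 or 1.*

*Proof.* Consider the program with objective (17) and constraints (13), (15) and (16). Its numbers of variables and constraints depend only on $N$ and the size of $\mathcal F$, so they are bounded.

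At every feasible point the objective is an integer, and it is at least $\sigma\ge0$. The point with $m_j=T^j$, $\sigma=1$ and $x_f=\lceil f(T)\rceil$ is feasible and has value 1. So the optimal value is 0 or 1. We claim that it is 0 if and only if (3) is solvable.

Suppose that the value 0 is attained. Then $\sigma=0$ and $m_{2N}=w^2$. The number $t=w^{1/N}$ is at least $T$, and $\|f(t)\|\le Ct^{-5}$ for every $f\in\mathcal F$. By Lemma 3, the system (3) is solvable.

Conversely, suppose that (3) is solvable. Lemma 2 provides arbitrarily large $t_0$ with $\|f(t_0)\|=O(t_0^{-6})$ for all $f$. Put $w=\lceil t_0^N\rceil$ and $t=w^{1/N}$. Then $0\le t-t_0\le t_0^{1-N}$, so

$$f(t)-f(t_0)=O(t^{\deg f-N})=O(t^{-6}).$$

Set $m_j=\lfloor t^j\rfloor$, $\sigma=0$ and $z=w^2$, and let $x_f$ be the integer nearest to $f(t)$. Then $x_f=f(t)+O(t^{-6})$. Once $t_0$ is large enough, Lemmas 4 and 5 show that this point is feasible. Its objective value is 0. □

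## 4. Transforming CURVE to Convex Quadratic Constraints

The cone constraints of Section 3 define convex sets, but they are not all given by convex quadratic functions. We now consider programs in which every constraint is linear or convex quadratic. We allow continuous variables and a second negative eigenvalue. With a convex objective, such programs are again decidable by [6].

Let $(\mathcal F,T)$ be any instance of CURVE, and let $r\ge5$ be an integer bounding the degrees in $\mathcal F$. We use a real variable $z$ and complex variables $Y,X_0,\dots,X_r$. Each complex variable stands for two real ones, and in this section $i=\sqrt{-1}$. Write $X_0=w_1+iw_2$, and let $X_{-1}$ denote $\overline{X_0}$. The objective is

$$\text{minimize }\ z-w_1^2-w_2^2 .\tag{18}$$

The nonlinear constraints are

$$|\gamma X_k+X_{k+1}|^2\le5z+2\operatorname{Re}(\bar\gamma Y)\qquad(-1\le k<r,\ \ \gamma\in\{\pm2,\pm2i\}).\tag{19}$$

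Each of them bounds a sum of two squares of linear forms by a linear form, so it is a convex quadratic constraint with rational data.

LEMMA 6. *The objective (18) is nonnegative on (19). It is zero exactly at the points*

$$X_k=\xi^{r+1+k}\,\bar\xi^{\,r-k}\quad(0\le k\le r),\qquad Y=X_0^2,\qquad z=|X_0|^2,\qquad\text{where }\xi\in\mathbb C .\tag{20}$$

*Proof.* For $k=-1$, the constraints read

$$5\,(z-|X_0|^2)+2\operatorname{Re}\big(\bar\gamma\,(Y-X_0^2)\big)\ge0 .$$

Summing over $\gamma$ gives $z\ge|X_0|^2$. Suppose that equality holds. Then the four inequalities force $Y=X_0^2$. If $X_0=0$, all the variables vanish, which is the case $\xi=0$.

Otherwise, let $\omega=X_0/\overline{X_0}$, so that $|\omega|=1$ and $Y=z\omega$. The right side of (19) equals $z|\gamma+\omega|^2$. We show by induction that $X_k=\omega^kX_0$. Assume this for $k$, and put $\zeta=X_{k+1}/X_k$. Since $|X_k|^2=z$, the constraints (19) say that

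$$|\gamma+\zeta|^2-|\gamma+\omega|^2\le0$$

for all four values of $\gamma$. The unit circle lies in the convex hull of these four values, so $-\omega$ is a convex combination of them. The left side is an affine function of $\gamma$, so the inequality also holds at $\gamma=-\omega$. This gives $\zeta=\omega$.

Now choose $\xi$ with the same argument as $X_0$ and with $|\xi|^{2r+1}=|X_0|$. Then $\omega=\xi/\bar\xi$, and (20) follows. Conversely, every point (20) satisfies (19) with equality and has objective value zero. □

Write $\xi=u+iv$. The numbers $X_k$ in (20), together with their conjugates, are all the monomials of degree $2r+1$ in $\xi$ and $\bar\xi$. Therefore, for each $-r\le j\le r$, there is a rational linear form $\mu_j$ in the real and imaginary parts of the $X_k$ that takes the value $u^{r+j}v^{r+1-j}$ at the point (20).

For each $f=\sum_jf_jt^j$ in $\mathcal F$ we introduce an integer variable $x_f$. These are the only integer variables. The remaining constraints are linear:

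$$\mu_0=1,\qquad\mu_1\ge T,\qquad-\mu_{-5}\le x_f-\sum_jf_j\mu_j\le\mu_{-5}\quad(f\in\mathcal F).\tag{21}$$

THEOREM 3. *It is undecidable whether a mixed-integer program with rational linear and convex quadratic constraints has a feasible point with $z-w_1^2-w_2^2\le0$. This holds even when the numbers of variables and constraints are bounded by an absolute constant.*

*Proof.* Consider the constraints (19) and (21). By Lemma 6, a feasible point with objective value at most zero has the form (20). The equation $\mu_0=1$ shows that $u$ and $v$ are nonzero, and that $\mu_j=t^j$ with $t=u/v$. So (21) says that $t\ge T$ and that (2) holds.

Conversely, suppose that $t\ge T$ satisfies (2). Choose $v>0$ with $t^rv^{2r+1}=1$, and let $u=tv$. The point (20), with $x_f$ the integer nearest to $f(t)$, is feasible and has objective value zero. The theorem now follows from Theorem 1. □

## 5. Conclusion

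We have determined the amount of nonconvexity at which problem (1) ceases to have an algorithm. With no negative eigenvalues the decision problem is solvable, in polynomial time for fixed dimension. With one negative eigenvalue it is undecidable, and so the size of an optimal solution has no computable bound. The cone constraints cannot be dropped, because the problem is then in NP. The feasible sets in our construction are necessarily unbounded, and we have made no attempt to keep the dimension small.

We have not settled the case of convex quadratic constraints with exactly one negative eigenvalue. Theorem 3 uses two, and it also uses continuous variables.

A second open question concerns the exponent in CURVE. The problem is decidable for rational exponents between 0 and 1 and undecidable for the exponent 5. It would be interesting to know whether every exponent greater than 1 gives an undecidable problem.
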